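# CONCENTRATION AND POLYNOMIAL-TIME INTEGRATION WITH STRONG AND WEAK CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_0,\dots,f_m$ be continuous $\rho_i$-convex functions on a compact convex subset of a ball of radius $r$ in $\mathbb R^n$. We study the measure $e^{-f_0}dx$ on the possibly nonconvex set $\{f_1,\dots,f_m\le 0\}$, assumed to have positive volume. Let $\lambda_i$ be the logarithmic derivatives of its mass with respect to the right-hand sides, and put $\kappa=\rho_0+\sum\lambda_i\rho_i$. If $\kappa>0$, the measure has dimension-free Gaussian concentration, with the optimal rate. If $r^2\kappa\ge -O(\log n)$, it can be sampled and integrated in randomized polynomial time, given evaluation oracles and the usual starting ball and size bounds for a convex relaxation. This range of $\kappa$ cannot be enlarged in the worst case.

*2020 Mathematics subject classification*: 90 C 26, 52 A 40, 60 E 15, 68 W 20.

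## 1. Introduction and preliminaries

Our subject is a pair of integrals.

(P) $\displaystyle Z=\int_S e^{-f_0(x)}dx$, where $S=\{x\in C: f_i(x)\le 0,\ i=1,\dots,m\}$.

(D) $\displaystyle W=\int_\Omega e^{-h_0(x)-\rho_0t}\,dx\,dt$, where $\Omega=\{(x,t): x\in C,\ \|x\|^2\le t\le r^2,\ h_i(x)+\rho_it\le 0,\ i=1,\dots,m\}$.

The set $C\subset\mathbb R^n$ is compact and convex and lies in the Euclidean ball $\|x\|\le r$. Each $f_i$ is continuous and $\rho_i$-convex on $C$, which means that $h_i=f_i-\rho_i\|\cdot\|^2$ is convex [16]. It is *strongly convex* if $\rho_i>0$ and *weakly convex* if $\rho_i<0$. We assume $Z>0$ and write $\pi$ for the probability measure with density $e^{-f_0}/Z$ on $S$. The set $S$ may be disconnected, whereas (D) is the integral of a log-concave function over a convex set.

For the problem of minimizing $f_0$ on $S$, Jeyakumar [6] showed that Wolfe duality [18] holds when the multipliers satisfy $\rho_0+\sum\lambda_i\rho_i\ge0$. Thus only the net curvature matters. This is also the condition under which $t\ge\|x\|^2$ can be minimized out of the Lagrangian belonging to (D), so (D) is the integral counterpart of his dual problem.

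We show that the net curvature governs the whole measure $\pi$, once the multipliers are taken to be those of the integral. Let $Z(b)$ be the integral in (P) with the constraints $f_i\le b_i$, and define

$$\kappa=\rho_0+\liminf_{u\downarrow0}\frac{\log Z(u\rho_1,\dots,u\rho_m)-\log Z(0)}{u},\qquad \kappa_-=\max(0,-\kappa).$$

If $Z(b)$ is differentiable at $0$, then

$$\kappa=\rho_0+\sum_{i=1}^m\lambda_i\rho_i,\qquad \lambda=\nabla\log Z(0).$$

We assume $\kappa>-\infty$ throughout. Our results are the following.

(a) $W\le 4r^2e^{4r^2\kappa_-}Z$ (Theorem 3.1).

(b) If $\kappa>0$, every 1-Lipschitz function has tails at most $8\exp(-(\sqrt\kappa\,d-3)^2)$ under $\pi$ at distances $d\ge3/\sqrt\kappa$ from a suitable centre (Theorem 3.2).

(c) In the oracle model of Section 4, one can sample from $\pi$ and estimate $Z$ in time $e^{4r^2\kappa_-}$ times a polynomial (Theorem 4.2). A factor exponential in $r^2\kappa_-$ is necessary (Theorem 4.3).

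Neither $n$ nor $m$ appears in (a) or (b). The terms $\lambda_i\rho_i$ may be arbitrarily large, and the hypothesis concerns one derivative at one right-hand side.

If all $\rho_i\ge0$, then $\pi$ is log-concave, and (c) is known from [4, 9]. In that case concentration at the rate $\rho_0$ is also classical [2]. Outside convexity, the results known to us use hypotheses of other kinds.

- Wang [17] proves functional inequalities on nonconvex domains from pointwise bounds on the curvature of the boundary.
- Chandrasekaran, Dadush and Vempala [3] sample star-shaped bodies whose kernel has non-negligible relative volume.
- Vempala and Wibisono [15] sample general bodies from a warm start, assuming a Poincaré inequality and a volume growth condition.
- For smooth potentials that are strongly convex outside a ball, Ma et al. [10] obtain a bound exponential in the smoothness constant times the squared radius.

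The paraboloid lifting used in (D) is a standard device. Our main tool is the localization lemma [7, 8], and Theorem 3.1 is related to the dilation inequality derived from that lemma in [13]. The concentration argument for (D) is the uniform convexity argument of [1, 5, 11], and the additional step is its transfer to (P). Sampling the boundary of a convex body through its interior was studied in [12]. Here we must also show that the relevant part of the boundary is not exponentially rare.

Section 2 develops the properties of $\kappa$ and gives a sufficient condition for $\kappa\ge0$ in terms of the data. Section 3 proves (a) and (b). Section 4 recovers (P) from (D) and proves (c).

We use Prékopa's theorems [14]: marginals of log-concave functions are log-concave, and a measure $\mu$ with log-concave density satisfies $\mu((1-\alpha)A+\alpha B)\ge\mu(A)^{1-\alpha}\mu(B)^\alpha$ for compact $A,B$ and $0<\alpha<1$. We need localization in the following form.

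**LEMMA 1.1.** *Let $g$ be an upper semicontinuous log-concave function on $\mathbb R^N$ with compact support $K$. For $j=1,2$, let $U_j$ be open, $F_j$ closed and $c_j>0$, and suppose that $\int_{U_j}g>c_j\int_{F_j}g$. Then there are an affine map $y:\mathbb R\to\mathbb R^N$ and a compactly supported log-concave function $p$ on $\mathbb R$, vanishing where $y(\tau)\notin K$, such that*

$$\int_{y(\tau)\in U_j}p\,d\tau>c_j\int_{y(\tau)\in F_j}p\,d\tau,\qquad j=1,2.$$

PROOF. The localization lemma [7, Lemma 2.1] applies to two lower semicontinuous integrable functions $G_1,G_2$ with positive integrals. It gives an affine map $y$ and an affine function $\ell\ge0$ on $[0,1]$ with $\int_0^1G_j(y(\tau))\ell(\tau)^{N-1}d\tau>0$ for $j=1,2$. Since $g$ is continuous on $\operatorname{Int}K$, we may take $G_j=g1_{U_j\cap\operatorname{Int}K}-c_jg1_{F_j}$. Put $p=g(y(\cdot))\ell^{N-1}$ on $[0,1]$ and $p=0$ elsewhere. ∎

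## 2. Multiplier conditions

It is convenient to treat a slightly more general situation. Let $N\ge\max(n,2)$, and let $x$ denote the first $n$ coordinates of $y\in\mathbb R^N$. Let $q(y)$ be $\|x\|^2$ plus an affine function of $y$, so that

$$q(y')=q(y)+\langle\nabla q(y),y'-y\rangle+\|x'-x\|^2.\tag{1}$$

Let $g$ and $K$ be as in Lemma 1.1. Put $W(u)=\int_{q\le u}g$ and assume that $W=W(0)>0$.

For $u>\inf q$, let $\nu_u$ be surface measure on $\{q=u\}$ weighted by $g/\|\nabla q\|$, and let $z(u)$ be its mass. By the coarea formula, $z$ is the density of $W(\cdot)$. Assume that $z(0)>0$, and define

$$\mu=\frac{g1_{\{q\le0\}}\,dy}{W},\qquad \nu=\frac{\nu_0}{z(0)},\qquad\theta=\frac{z(0)}W,\qquad \kappa=\liminf_{u\downarrow0}\frac{\log z(u)-\log z(0)}u,$$

$$\Gamma=\lim_{\delta\downarrow0}\ \sup\{\langle\nabla q(y),y-y'\rangle: y,y'\in K,\ q(y)\le\delta,\ q(y')\le0\}.$$

If also $\kappa>-\infty$, we call $(g,q)$ an *admissible pair*.

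**LEMMA 2.1.** *For* (P), *let $q(x,t)=\|x\|^2-t$, and let $g=e^{-h_0(x)-\rho_0t}$ on*

$$K=\{(x,t):x\in C,\ |t|\le r^2,\ h_i(x)+\rho_it\le0,\ i=1,\dots,m\},$$

*with $g=0$ elsewhere. This pair is admissible, and $W$ and $\kappa$ have the same values as in Section 1. Moreover $z(0)=Z$, the $x$-marginal of $\nu$ is $\pi$, and $\Gamma\le4r^2$.*

PROOF. In the coordinate $x$, the measure $\nu_u$ is $g(x,\|x\|^2-u)\,dx$. Hence $z(u)=e^{\rho_0u}Z(u\rho_1,\dots,u\rho_m)$ for $0\le u\le r^2$.

The zero set of a strongly convex function is null. Therefore almost every $x\in S$ satisfies $\|x\|<r$, and $f_i(x)<0$ for all constraints with $\rho_i>0$. Above each such point $\Omega$ contains an interval, so $W>0$.

Finally, (1) gives, for $y,y'\in K$,

$$\langle\nabla q(y),y-y'\rangle\le q(y)+r^2-\|x'\|^2+\|x-x'\|^2\le q(y)+4r^2.\qquad∎$$

**LEMMA 2.2.** *For an admissible pair:*

(i) *$\nu_u\to\nu_0$ weakly as $u\uparrow0$, and $z$ is continuous at $0$;*

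(ii) *$\mu(q\le-s)\le e^{-\theta s}$ for $s\ge0$, and $\kappa\le\theta$.*

PROOF. Fix $y_0$ with $g(y_0)>0$ and $q(y_0)<0$. Along a ray from $y_0$ with unit direction $e$, the function $q$ is either nonincreasing or tends to $+\infty$. In the second case the ray meets each level $u>q(y_0)$ at exactly one point $\xi_u(e)$, which depends continuously on $u$. Polar coordinates give

$$\int\varphi\,d\nu_u=\int\varphi(\xi_u)\,g(\xi_u)\,\frac{\|\xi_u-y_0\|^N}{\langle\nabla q(\xi_u),\xi_u-y_0\rangle}\,de,\tag{2}$$

where the integral is over directions of the second kind. By (1), the denominator is at least $u-q(y_0)$. For bounded continuous $\varphi$, the integrand is therefore uniformly bounded for $u$ near $0$.

Upper semicontinuity gives $\limsup_{u\to0}g(\xi_u)\le g(\xi_0)$. Log-concavity on the segment $[y_0,\xi_0]$ gives $\liminf_{u\uparrow0}g(\xi_u)\ge g(\xi_0)$. This proves the weak convergence, and also that $\limsup_{u\downarrow0}z(u)\le z(0)$. Since $\kappa>-\infty$, we have $\liminf_{u\downarrow0}z(u)\ge z(0)$, and (i) follows.

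By Prékopa's theorem, $\log W(u)$ is concave, and its derivative at $0$ is $\theta$. Thus $W(u)\le We^{\theta u}$ for all $u$, which is the first part of (ii). Also $z(u)\le\theta W(u)\le z(0)e^{\theta u}$ for almost all $u>0$, which gives the second. ∎

The next condition involves only function values and moduli.

**THEOREM 2.1.** *In* (P), *suppose that $0\in C$, and that for some $s\ge2r^2$*

$$f_i(0)\le\rho_is\quad(i=1,\dots,m),\qquad \gamma:=\rho_0s-(n+2)-f_0(0)+\min_Sf_0\ge0.$$

*Then $\kappa\ge\gamma/s$.*

PROOF. For $x\in S$ and small $\alpha>0$, consider the point $(1-\alpha)(x,\|x\|^2)+\alpha(0,-s)$. It belongs to $K$ by convexity of the $h_i$. At this point $q=\alpha(s-(1-\alpha)\|x\|^2)$, and

$$\log g\ge-(1-\alpha)f_0(x)-\alpha(f_0(0)-\rho_0s)\ge-f_0(x)+\alpha(n+2+\gamma).$$

For small $u>0$, the equation $q=u$ has a smooth solution $\alpha(x)=u/(s-\|x\|^2)+O(u^2)$, with the error uniform in $C^1$ on $\|x\|\le r$. The map $x\mapsto(1-\alpha(x))x$ is then injective. Its Jacobian is

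$$1-\alpha(x)\Big(n+\frac{2\|x\|^2}{s-\|x\|^2}\Big)+O(u^2)\ge1-(n+2)\alpha(x)-O(u^2).$$

A change of variables gives $z(u)\ge z(0)(1+\gamma u/s-O(u^2))$. ∎

For example, restrict the standard Gaussian measure to the ball of radius $2\sqrt n$. Delete any finite number of open balls of radius $R$, each at distance at least $4n/R$ from the origin. Theorem 2.1 with $s=8n$ gives $\kappa\ge1/8$.

REMARK 2.1. Suppose that the data are smooth, $S\subset\operatorname{Int}C$, and the active gradients are linearly independent at each point of $S$. Then

$$\lambda_i=\frac1Z\int_{S\cap\{f_i=0\}}\frac{e^{-f_0}}{\|\nabla f_i\|}.$$

Let $E_i$ denote the average for this weighted surface measure. The divergence theorem gives $E_\pi\nabla f_0+\sum\lambda_iE_i\nabla f_i=0$, an averaged Kuhn–Tucker equation. In general the $\lambda_i$ differ from the multipliers at a minimizer of $f_0$.

REMARK 2.2. Take a single constraint $G(x)\ge a$, where $G-L\|\cdot\|^2$ is concave. If $G$ has hazard rate $\lambda$ at $a$ under the density proportional to $e^{-f_0}$ on $C$, then $\kappa=\rho_0-L\lambda$. Thus $\kappa\ge0$ whenever $L\lambda\le\rho_0$, however small the probability of the event $G\ge a$ may be.

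REMARK 2.3. The cancellation in $\kappa$ can be substantial. Let $n\ge2$, let $C$ be the ball of radius 2, and take $f_0=0$, $f_1=\|x\|^2-1$ and $f_2=\frac14-x_1^2$, with moduli $0,1,-1$. Then $S$ has two components of equal volume, and for small $u\ge0$

$$Z(u,-u)=2\int_{v\in\mathbb R^{n-1},\ \|v\|^2\le3/4}\Big(\sqrt{1+u-\|v\|^2}-\sqrt{\tfrac14+u}\Big)dv.$$

The integrand has logarithmic derivative in $[-2,-1]$ at $u=0$. Hence $\kappa=\lambda_1-\lambda_2\in[-2,-1]$, although dilation of $S$ shows that $\lambda_1\ge n/2$.

## 3. Duality and concentration

The first theorem shows that the derivative of $z$ at one level controls the mass of every layer below that level.

**THEOREM 3.1** (*Weak Duality*). *For an admissible pair and every $\sigma>0$,*

$$\int_{-\sigma<q<0}g\le4\sigma\,e^{\Gamma\kappa_-}z(0).$$

*In particular,* (P) *and* (D) *satisfy $W\le4r^2e^{4r^2\kappa_-}Z$.*

PROOF. Fix $a>a'>\kappa_-$ and $\gamma>\Gamma$. Choose $\delta>0$ so small that $z(u)\ge z(0)e^{-a'u}$ on $(0,2\delta]$, and

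$$\langle\nabla q(y),y-y'\rangle\le\gamma\quad\text{for } y,y'\in K,\ q(y)\le2\delta,\ q(y')\le0.\tag{3}$$

Since $z$ is continuous at $0$, all sufficiently small $w\in(0,\delta)$ satisfy

$$\int_{\delta<q<\delta+w}g>e^{-a\delta}\int_{0\le q\le w}g.\tag{4}$$

We claim that for such $w$

$$\int_{-\sigma<q<0}g\le\frac{4(\sigma+w)}w\,e^{a\gamma}\int_{0\le q\le w}g.\tag{5}$$

Suppose not. Lemma 1.1 gives a line $y(\tau)$ and a log-concave weight $p$ for which (4) holds and (5) fails. The convex polynomial $Q(\tau)=q(y(\tau))$ has degree at most two and takes both signs. The set $\{Q\ge0\}$ consists of one or two half-lines, and (4) holds on one of them separately. After reversing $\tau$ if necessary, $Q$ increases on this half-line.

Let $T:[0,\infty)\to\mathbb R$ be the inverse of $Q$ there. Then $T'$ is nonincreasing, and

$$\int_0^wp(T(u+\delta))T'(u+\delta)\,du>e^{-a\delta}\int_0^wp(T(u))T'(u)\,du.$$

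So for some $u\in(0,w)$ the points $\tau_1=T(u)$ and $\tau_2=T(u+\delta)$ satisfy $p(\tau_2)>e^{-a\delta}p(\tau_1)$. By convexity, $\delta\le Q'(\tau_2)(\tau_2-\tau_1)$. Hence the log-concave function

$$P(\tau)=p(\tau)\exp(aQ'(\tau_2)\tau)$$

satisfies $P(\tau_2)>P(\tau_1)$.

Let $Q(\tau)<0$ and $p(\tau)>0$, and let $\tau'\in[T(0),T(w)]$. Both $\tau_1$ and $\tau'$ lie between $\tau$ and $\tau_2$. Unimodality of $P$ gives first $P(\tau)\le P(\tau_1)<P(\tau_2)$, and then $P(\tau)\le P(\tau')$. The points $y(\tau)$ and $y(\tau_2)$ lie in $K$, so (3) gives $Q'(\tau_2)(\tau_2-\tau)\le\gamma$. We conclude that

$$p(\tau)\le e^{a\gamma}p(\tau').\tag{6}$$

It remains to compare the length of $\{-\sigma<Q<0\}$ with $T(w)-T(0)$. If $Q$ is affine, their ratio is $\sigma/w$. Otherwise $Q=c(\tau-\tau_*)^2-b$ with $b,c>0$. The first length is then at most $2\min(\sigma,b)/\sqrt{bc}$, and the second is at least $w/(2\sqrt{(b+w)c})$. Their ratio is at most

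$$\frac4w\min(\sigma,b)\sqrt{1+w/b}\le\frac4w\sqrt{\sigma^2+\sigma w}\le\frac{4(\sigma+w)}w.$$

Together with (6), this shows that (5) holds for $p$, a contradiction.

Now let $w\downarrow0$ in (5), and then $a\downarrow\kappa_-$ and $\gamma\downarrow\Gamma$. For the last assertion take $\sigma=r^2$ and use Lemma 2.1. ∎

In the proof of weak duality in [6], positive net curvature leaves a quadratic term to spare. For integrals the corresponding gain is concentration. To obtain it we compare the surface measure $\nu$ with the solid measure $\mu$.

**LEMMA 3.1.** *Let $(g,q)$ be admissible. Let $A\subset\mathbb R^n$ be open, and let $A^+$ consist of the points at distance at most $\sqrt{2/\theta}$ from $A$. Then*

$$\nu(x\in A)\le4\,\mu(x\in A^+).$$

PROOF. Fix $\theta'>\theta$. For small $w>0$ we have $\theta'w<1$ and, by Lemma 2.2,

$$\int_{-w\le q\le0}g<\theta'w\int_{q<0}g.\tag{7}$$

We claim that

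$$\int_{x\in A,\ -w<q<0}g\le4\theta'w\int_{x\in A^+,\ q\le0}g.\tag{8}$$

Suppose not, and take from Lemma 1.1 a line and a weight $p$ for which (7) holds and (8) fails. Put $Q(\tau)=q(y(\tau))$, and let $c=\|dx/d\tau\|^2$ be its quadratic coefficient. Replace $p$ by $p1_{\{Q\le0\}}$ and normalize it to have mass one. Its support is an interval $I$ on which $Q\le0$.

By (7), $Q<-w$ somewhere on $I$. So $I\cap\{Q\ge-w\}$ consists of at most two intervals, at the ends of $I$. One of them carries at least half of the left side of (8) for $p$. We may suppose that it is the right-hand one, $J=[\tau_1,\tau_0]$. Let $\ell$ be its length and $\omega$ its mass. Then $0<\omega<\theta'w$.

Let $J^+$ be the part of $I$ within distance $\ell/(\theta'w)$ of $\tau_0$. The function $v\mapsto\int_{\tau<\tau_0-v}p$ is log-concave, with value $1$ at $0$ and $1-\omega$ at $\ell$. Therefore

$$\int_{J^+}p\ge1-(1-\omega)^{1/(\theta'w)}\ge(1-e^{-1})\frac{\omega}{\theta'w}.\tag{9}$$

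We next bound the extent of $J^+$ in the variable $x$. Write

$$Q(\tau)=-w+\beta(\tau-\tau_1)+c(\tau-\tau_1)(\tau-\tau_0).$$

The inequalities $Q'(\tau_1)\ge0$ and $Q(\tau_0)\le0$ give $c\ell\le\beta\le w/\ell$. For $\tau\in I$ with $\tau<\tau_1$, the inequality $Q(\tau)\le0$ gives

$$c(\tau_1-\tau)(\tau_0-\tau)\le w+\frac w\ell(\tau_1-\tau)=\frac w\ell(\tau_0-\tau).$$

Hence $c(\tau_0-\tau)\le2w/\ell$ throughout $I$, and so $c(\tau_0-\tau)^2\le2/\theta'$ on $J^+$. Since $x\in A$ at some point of $J$, it follows that $x\in A^+$ on all of $J^+$.

By (9), the right side of (8) for $p$ is at least $4(1-e^{-1})\omega>2\omega$. The left side is at most $2\omega$. This contradiction proves (8).

Divide (8) by $w$ and let $w\downarrow0$. Since $A$ is open, Lemma 2.2(i) gives $z(0)\nu(x\in A)\le4\theta'W\mu(x\in A^+)$. Finally let $\theta'\downarrow\theta$. ∎

**THEOREM 3.2** (*Concentration*). *Let $(g,q)$ be admissible with $\kappa>0$. For every 1-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ there is a number $m_\varphi$ such that*

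$$\nu\big(|\varphi(x)-m_\varphi|>d\big)\le8\exp\big(-(\sqrt\kappa\,d-3)^2\big)\qquad\text{for } d\ge3/\sqrt\kappa.$$

*In particular, this holds for the measure $\pi$ of* (P) *when $\kappa>0$.*

PROOF. Let $B_0,B_1\subset K\cap\{q\le0\}$ be compact sets with $\mu(B_j)=e^{-a_j}>0$, whose $x$-projections are at distance at least $D$. By (1), $q\le-\alpha(1-\alpha)D^2$ on $(1-\alpha)B_0+\alpha B_1$. Prékopa's inequality and Lemma 2.2(ii) give

$$(1-\alpha)a_0+\alpha a_1\ge\theta\alpha(1-\alpha)D^2\qquad(0<\alpha<1).$$

Divide by $\alpha(1-\alpha)$ and minimize the left side over $\alpha$. This yields $\sqrt{a_0}+\sqrt{a_1}\ge\sqrt\theta\,D$.

Let $m_\varphi$ be a median of $\varphi$ under $\mu$. Put $A=\{\varphi>m_\varphi+d\}$ and $D=d-\sqrt{2/\theta}$. Apply the last inequality to the parts of $K\cap\{q\le0\}$ where $\varphi\le m_\varphi$ and where $x\in A^+$. Since $\theta\ge\kappa$,

$$\mu(x\in A^+)\le\exp\big(-(\sqrt\theta\,d-\sqrt2-\sqrt{\log2})^2\big)\le\exp\big(-(\sqrt\kappa\,d-3)^2\big).$$

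Now apply Lemma 3.1, and repeat the argument for $-\varphi$. ∎

REMARK 3.1. The coefficient $\kappa$ of $d^2$ is optimal, as is seen from $m=0$ and $f_0=\kappa\|x\|^2$ on large balls. The theorem does not assert that $S$ is connected or that $\pi$ satisfies a Poincaré inequality.

**COROLLARY 3.1.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body, and let $a(R)$ be the area of $K\cap\{\|x\|=R\}$. Suppose that $a(1)>0$ and*

$$k:=\liminf_{R\downarrow1}\frac{\log a(R)-\log a(1)}{\log R}>-\infty.$$

*Then $(1_K,\|x\|^2-1)$ is admissible, with $\kappa=(k-1)/2$ and $\Gamma\le4$. In particular, if $k>1$, the uniform measure on $K\cap\{\|x\|=1\}$ satisfies Theorem 3.2 with this $\kappa$.*

PROOF. A subset of the sphere with positive area has a convex hull with nonempty interior, so $W>0$. We have $z(u)=a(\sqrt{1+u})/(2\sqrt{1+u})$, which gives $\kappa$. Also $2\langle x,x-x'\rangle\le4$ on the unit ball, which gives the bound on $\Gamma$. ∎

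When $K$ contains a neighbourhood of the unit ball, $k=n-1$, and we recover the rate $(n-2)/2$ in Lévy's inequality. For a general convex body, the growth exponent of the section takes the place of the dimension.

## 4. Converse duality

We now pass from the convex problem back to the original one. The first result is an exact reduction.

**THEOREM 4.1** (*Converse Duality*). *Let $(g,q)$ be admissible, let $k\ge1$ be an integer, and put $\Lambda=2N+4k$. Among $k$ independent samples from $\mu$, let $y_0$ have the least value of $q$, and put $s_0=-q(y_0)$. If*

$$y=y_0+v(\xi-y_0),\qquad q(\xi)=0,\quad g(\xi)>0,\quad1-1/\Lambda\le v\le1,$$

*define*

$$\psi(y)=\frac{s_0\,g(\xi)}{6\,v^{N-1}g(y)\,\langle\nabla q(\xi),\xi-y_0\rangle},$$

*and put $\psi(y)=0$ otherwise. With probability at least $1-2^{1-k}$ over $y_0$, the following hold.*

(i) *$0\le\psi\le1$, and*

$$E_\mu\psi=\frac{s_0\,z(0)}{6\Lambda W}\ge\frac{e^{-\Gamma\kappa_-}}{48\Lambda}.$$

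(ii) *If a new sample $y$ from $\mu$ is accepted with probability $\psi(y)$, then, conditional on acceptance, $\xi$ has law $\nu$.*

PROOF. Let $g_*=g(y_*)$ be the maximum of $g$ on $\{q\le0\}$. Integrating $\sqrt{g_*g(y)}\le g((y+y_*)/2)$ over $\{q\le0\}$ gives $E_\mu\sqrt{g_*/g}\le2^N$. Hence

$$\mu(g<e^{-\Lambda}g_*)\le2^Ne^{-\Lambda/2}\le e^{-2k}.$$

The law of $q$ under $\mu$ has no atoms, so we may choose $\sigma>0$ with $\mu(q>-\sigma)=1/2$. Except with probability at most $2^{-k}+ke^{-2k}\le2^{1-k}$, we have

$$s_0\ge\sigma,\qquad g(y_0)\ge e^{-\Lambda}g_*.$$

Assume these inequalities. For $y$, $\xi$ and $v$ as in the statement,

$$g(y)\ge g(\xi)^vg(y_0)^{1-v}\ge g(\xi)/e,\qquad v^{N-1}\ge\tfrac12,\qquad\langle\nabla q(\xi),\xi-y_0\rangle\ge s_0.$$

Thus $\psi\le2e/6<1$.

In polar coordinates about $y_0$ we have $dy=v^{N-1}\|\xi-y_0\|^N\,dv\,de$. By (2), every bounded measurable $\varphi$ satisfies

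$$\int\varphi(\xi)\psi(y)\,d\mu(y)=\frac{s_0}{6\Lambda W}\int\varphi\,d\nu_0.$$

This proves (ii) and the equality in (i). Theorem 3.1 gives $W/2\le4\sigma e^{\Gamma\kappa_-}z(0)$. Since $s_0\ge\sigma$, the inequality in (i) follows. ∎

For the algorithm we use real arithmetic. An oracle decides whether $x\in C$ and, if so, returns $f_0(x),\dots,f_m(x)$. The numbers $r,\rho_0,\dots,\rho_m$ are given, together with the following data for (D):

(Q) a number $M\ge1$ and a ball of radius $2^{-M}$ inside $\Omega$, where $r\le2^M$ and $|h_0+\rho_0t|\le M$ on $\Omega$.

No point of $S$ is required.

We use the following result of Lovász and Vempala [9]. Let a log-concave function on $\mathbb R^N$ be given by an evaluation oracle. Suppose that its support contains a given ball of radius $2^{-M}$ and lies in a ball of radius $2^{O(M)}$, and that its logarithm is bounded by $M$ in absolute value on the support. Then one can sample from it within total variation $\delta$, in time polynomial in $N$, $M$ and $\log(1/\delta)$. One can also compute its integral within a factor $1\pm\varepsilon$, with probability $1-\delta$, in time polynomial in these quantities and $1/\varepsilon$.

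**THEOREM 4.2.** *Assume* (Q), *and let $\Delta\ge4r^2\kappa_-$ and $\varepsilon,\delta\in(0,\frac12)$ be given. There are randomized algorithms that*

(i) *produce a point whose law is within total variation $\delta$ of $\pi$, in time $e^\Delta\operatorname{poly}(n,m,M,\log(1/\delta))$;*

(ii) *compute $Z$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time $e^\Delta\operatorname{poly}(n,m,M,1/\varepsilon,\log(1/\delta))$.*

*In particular, both run in polynomial time if $\kappa\ge0$, and more generally if $r^2\kappa\ge-O(\log n)$.*

PROOF. Apply Theorem 4.1 to the pair in Lemma 2.1, with $k=\lceil\log_2(8/\delta)\rceil$. To evaluate $\psi$, one solves a quadratic equation and evaluates $g$ twice. Replace $\psi$ by $\min(\psi,1)$, which changes nothing when $y_0$ has the properties in that theorem.

Suppose first that exact samples from $\mu$ are available. Among $O(\Lambda e^\Delta\log(1/\delta))$ of them, one is accepted with probability at least $1-\delta/4$. For the first accepted sample, the $x$-part of $\xi$ has law $\pi$.

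By the multiplicative Chernoff bound, $O(\Lambda e^\Delta\varepsilon^{-2}\log(1/\delta))$ samples estimate $E_\mu\psi$ within a factor $1\pm\varepsilon/3$, with probability at least $1-\delta/4$. Estimate $W$ to the same accuracy and confidence by [9], and use

$$Z=6\Lambda W\,E_\mu\psi/s_0.$$

Finally, if $T$ samples are used in all, generate them independently by [9], each within total variation $\delta/(4T)$ of $\mu$. This changes the law of the output by at most $\delta/4$. ∎

REMARK 4.1. In Theorem 4.1, the value of $\kappa$ is used only to bound the acceptance rate. Accepted points have the correct law whether or not $\kappa$ is known.

REMARK 4.2. The same proof applies to the spherical sections of Corollary 3.1, given a membership oracle for $K$ and a ball of radius $2^{-M}$ inside $K\cap\{\|x\|\le1\}$. The section can be sampled, and its area estimated, in polynomial time whenever its growth exponent is at least $-O(\log n)$.

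The standard device of hiding a well in a random cap shows that the exponential factor cannot be removed.

**THEOREM 4.3.** *Let $1\le d\le n$. There is a family of problems* (P), *with $r^2=2$ and $\kappa=-80d$, that have common data* (Q) *with $M=O(d)$ and the following property. Every randomized algorithm that estimates $Z$ within a factor $2$, with probability at least $2/3$ on each member, needs more than $e^{d/8}/4$ oracle calls in the worst case.*

PROOF. Let $m=0$ and $\rho_0=-80d$, so that $\kappa=-80d$. Let $C$ be the product of the unit balls of $\mathbb R^d$ and $\mathbb R^{n-d}$. The family consists of the objective $0$ and the objectives

$$f^a(x)=-80d\,\max\big(0,\langle a,x\rangle-\tfrac12\big)^2,\qquad a\in\mathbb R^d\times\{0\},\quad\|a\|=1.$$

All of them are $\rho_0$-convex. They have the same set $\Omega$, which contains the ball of radius $1/2$ about $(0,1)$.

The part of the unit ball of $\mathbb R^d$ where $\langle a,x\rangle\ge3/4$ contains a ball of radius $1/8$. The integral for $f^a$ therefore exceeds the integral for $0$ by a factor of at least $8^{-d}e^{5d}>10$.

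Choose $a$ uniformly at random. A fixed $x\in C$ has $\langle a,x\rangle\ge1/2$ with probability at most $e^{-d/8}$. Hence an algorithm making at most $e^{d/8}/4$ calls receives the same answers for $f^a$ as for $0$ with probability at least $3/4$. If it succeeds for $0$ with probability at least $2/3$, it fails for some $f^a$ with probability at least $2/3-1/4>1/3$. ∎

Taking $d/\log n\to\infty$ shows that the range $r^2\kappa\ge-O(\log n)$ in Theorem 4.2 is the largest possible for a worst-case polynomial bound.
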